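\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title[The limits of qualitative inequalities]{The limits of qualitative inequalities for squared partial correlations on Gaussian polytrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chaudhuri gave rules which order two squared partial correlations of a Gaussian tree or polytree model whatever the parameter values. We determine how far such rules extend to inequalities with any number of terms which are linear in the corresponding conditional mutual informations. All components are univariate. Suppose that the vertices of degree at least three in a polytree all have at most one parent, or all have at most one child. Then finitely many inequalities generate the rest, and validity is decided by counting disjoint directed paths. On every other polytree the cone of valid inequalities is not finitely generated, and is not even semialgebraic. The obstruction is a family of inequalities for four variables, indexed by a large coefficient $C$, in which the best value of a second coefficient has order $1/(C^2\log C)$. This family also shows that the cone of all linear information inequalities for $n\ge4$ Gaussian variables is not semialgebraic over the reals, which Boege and Bouthat left open.
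\end{abstract}

\keywords{Inequalities, mutual information, polytree models, semialgebraic sets, squared partial correlation.}

\maketitle

\section{Introduction}

The graph of a Gaussian Markov model says which partial correlations vanish. It can also say that one non-vanishing squared partial correlation is smaller than another for all parameter values. Chaudhuri and Richardson \cite{CR} found such \emph{qualitative} comparisons on polytrees. Chaudhuri \cite{C} derived them from conditional independence relationships, showed that on trees his rules for two fixed correlates are complete, and applied them to river networks. He also observed that each comparison is a conditional information inequality. Later work on directed acyclic graphs (DAGs) asks when one small partial correlation forces another to be small \cite{DHHM}.

A comparison is an information inequality with two terms. The more general problem is to describe all linear inequalities among the conditional mutual informations of the model. On a polytree any two vertices are joined by a single path, so one may hope that path based rules will again be enough.

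In this article we find exactly when this hope is justified. Call a vertex of degree at least three \emph{merging} if it has two or more parents, and \emph{branching} if it has two or more children. If a polytree lacks one of these two kinds of vertices, a finite path based rule decides every linear inequality. This covers all trees and all river networks without distributaries. If both kinds occur, however far apart, then no finite system of polynomial conditions on the coefficients describes the valid inequalities. The smallest such polytree has five vertices. For trees we also determine how many terms are needed. With $m$ leaves, every generating family contains an inequality with at least $2^{m-2}$ terms, and this number suffices.

Our inequalities can be written as bounds on products of principal minors, and the closest earlier results are in that literature. Fallat, Hall and Johnson \cite{FHJ} characterised such bounds for M-matrices and their inverses. Up to changes of sign, the covariance matrix of a Gaussian tree is an inverse M-matrix, but that of a polytree need not belong to either class. For unrestricted positive definite matrices, Hall and Johnson \cite{HJ} obtained necessary conditions from the ranks of singular limits. Our path based rule is a condition of this type, and the new point is its sufficiency. Rank conditions are not sufficient in general, because Gaussian vectors can violate Ingleton's inequality \cite{JB,SH}.

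For discrete variables Mat\'u\v{s} \cite{M} showed that the information inequalities are not finitely generated. Kaced and Romashchenko \cite{KR} explained this by conditional inequalities which have no unconditional version. G\'omez, Mej\'{\i}a and Montoya \cite{GMM} proposed using the growth of coefficients in such families to rule out a semialgebraic description, and the discrete cone has recently been shown not to be semialgebraic (see \cite{RS}). The Gaussian cone is a different cone. Boege and Bouthat \cite{BB} proved that for $n\ge 4$ it is not polyhedral and not semialgebraic over $\mathbb Q$. They showed that the candidate family of \cite{GMM} does not work for Gaussians, and left open whether polynomials with transcendental coefficients can describe the cone. We use the same general strategy with a new family and show that they cannot. Our argument applies to every submodel which reaches one fixed polytree example, and this is what makes the classification possible.

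All proofs are given in Appendix \ref{sec:proofs}.

\section{Linear inequalities for squared partial correlations}\label{sec:ineq}

Let $\Sigma$ be the positive definite covariance matrix of a Gaussian vector with univariate components $X_v$, $v\in V$. We often write $v$ for $X_v$, and juxtaposition denotes union. Put $h(S)=\log\det\Sigma_{SS}$ and $h(\emptyset)=0$. For distinct $a$, $c$ and a conditionate $Z\subseteq V\setminus\{a,c\}$ define
\begin{equation}\label{eq:J}
J(a;c|Z)=-\log\bigl(1-\rho^2_{ac|Z}\bigr)=h(aZ)+h(cZ)-h(Z)-h(acZ).
\end{equation}
This is twice the conditional mutual information. Logarithms are natural.

\begin{defn}
An \emph{expression} is a sum $\cL=\sum\lambda_{acZ}J(a;c|Z)$ with real coefficients. It is \emph{valid} on a set $\cM$ of positive definite matrices if $\cL(\Sigma)\ge0$ for all $\Sigma\in\cM$. The coefficient vectors of the valid expressions form a closed convex cone $\cC(\cM)$.
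\end{defn}

Thus $\rho^2_{ac|Z_1}\le\rho^2_{ac|Z_2}$ holds qualitatively iff $J(a;c|Z_2)-J(a;c|Z_1)$ is valid. The right side of \eqref{eq:J} makes sense with any set function $f$ in place of $h$. We denote the resulting value of an expression by $\cL(f)$.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. We allow arbitrary real coefficients. Every finitely generated cone is semialgebraic.

\subsection{An inequality for four components}
For components $a$, $c$, $z$ and $y$, let
\begin{align*}
\cE&=J(z;y)-J(z;y|a)-J(z;y|c),\\
\cK&=J(a;c)+J(a;z|y)+J(c;z|y),\\
\cN&=J(a;c|y).
\end{align*}
We have $\cK=0$ iff $a\ind c$ and $ac\ind z|y$. These are the conditions of \cite[Theorem 3]{C} with $x=y$ and $B=\emptyset$. They imply $\cE\le0$. The next result bounds $\cE$ without these conditions.

\begin{theorem}\label{thm:upper}
For every positive definite $\Sigma$ and every $C\ge2000$,
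\[
\cE\le C\,\cK+\frac{38}{C^2\log C}\,\cN .
\]
\end{theorem}

The logarithm has a simple source. The difference $\cE-C\cK$ never exceeds a constant times $C^{-2}$. It can be positive only if $1-\rho^2_{ac|y}$ is at most a constant times $1/C$, and then $\cN$ is at least of order $\log C$.

\subsection{Sharpness on a polytree with five vertices}
Consider the polytree with edges
\begin{equation}\label{eq:cross}
a\to x,\qquad c\to x,\qquad x\to z,\qquad x\to y .
\end{equation}
For $\alpha,\eta>0$, let $\Gamma(\alpha,\eta)$ be the covariance matrix of $(a,c,z,y)$ when
\[
z=a+c+\alpha^{-1/2}e_1,\qquad y=a+c+\eta^{-1/2}e_2,
\]
and $a,c,e_1,e_2$ are independent standard normal variables. This matrix is positive definite. It is obtained from \eqref{eq:cross} by letting the error variance of $x$ tend to zero.

\begin{defn}
A set $\cM$ \emph{reaches $\Gamma$} if there are distinct $a,c,z,y\in V$ and a set $B$ disjoint from them such that every $\Gamma(\alpha,\eta)$ is a limit of conditional covariance matrices of $(a,c,z,y)$ given $B$, computed from members of $\cM$.
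\end{defn}

\begin{theorem}\label{thm:lower}
Suppose $\cM$ reaches $\Gamma$. Add $B$ to every conditionate in $\cE$, $\cK$ and $\cN$. For $C\ge2000$, let $\delta(C)$ be the least $\delta\ge0$ such that $C\cK+\delta\cN-\cE$ is valid on $\cM$. Then
\begin{equation}\label{eq:rate}
\frac{1}{2\cdot10^5\,C^2\log C}\le\delta(C)\le\frac{38}{C^2\log C}.
\end{equation}
Consequently $\cC(\cM)$ is not semialgebraic.
\end{theorem}

Nothing else is assumed about $\cM$. For example, the theorem applies to any undirected graphical model whose graph contains a four-cycle with a chord, since $z\ind y|ac$ under $\Gamma(\alpha,\eta)$. For the unrestricted model it answers the question raised after Theorem D of \cite{BB}.

\begin{cor}\label{cor:full}
For $n\ge4$, the cone of real vectors $(\gamma_S)$ such that $\prod_S(\det\Sigma_{SS})^{\gamma_S}\ge1$ for all positive definite $n\times n$ matrices $\Sigma$ is not semialgebraic over $\mathbb R$.
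\end{cor}

\section{Application to polytree models}\label{sec:poly}

A polytree $G$ is a DAG whose skeleton is a tree; in particular it is connected. Its model $\cM(G)$ consists of the covariance matrices of the solutions of
\begin{equation}\label{eq:sem}
X_v=\sum_{u\to v}\beta_{vu}X_u+\epsilon_v,\qquad v\in V.
\end{equation}
The $\beta_{vu}$ are arbitrary real numbers, and the errors $\epsilon_v$ are independent normal variables with variances $\omega_v>0$. A source is a vertex without parents and a sink is a vertex without children.

\begin{defn}
A vertex of degree at least three is \emph{merging} if it has at least two parents, and \emph{branching} if it has at least two children. A polytree is \emph{wild} if it has a merging vertex and a branching vertex, which may coincide. Otherwise it is \emph{tame}.
\end{defn}

For $A,S\subseteq V$, let $r_A(S)$ be the largest number of vertex-disjoint directed paths from $A$ to $S$. A single vertex of $A\cap S$ counts as a path.

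\begin{theorem}\label{thm:tame}
Suppose $G$ is a tame polytree and $\cL$ is an expression. The following are equivalent.
\begin{enumerate}
\item $\cL$ is valid on $\cM(G)$.
\item $\cL$ is bounded below on $\cM(G)$.
\item $\cL(r_A)\ge0$ for every $A\subseteq V$.
\end{enumerate}
In particular, $\cC(\cM(G))$ is finitely generated.
\end{theorem}

Condition (3) involves no parameters. The number $r_A(S)$ is the rank of $X_S$ when the regression coefficients are non-zero and the errors outside $A$ are set to zero. Thus on a tame polytree an inequality holds everywhere once it holds for these finitely many rank functions. For example, the ranks of vector configurations satisfy Ingleton's inequality \cite{I}, so on a tame polytree
\begin{equation}\label{eq:ing}
J(z;y|B)\le J(z;y|aB)+J(z;y|cB)+J(a;c|B)
\end{equation}
for any four vertices and any set $B$ disjoint from them.

The river networks of \cite[Section 4]{C} have no distributaries, so they are tame. They are not covered by \cite{FHJ}. Indeed, take $a\to x\leftarrow c$, $x\to z$ with non-zero coefficients. The product of the three off-diagonal entries of $\Sigma$ on $\{a,x,z\}$ is positive, and so is that of $\Sigma^{-1}$ on $\{a,c,x\}$. No change of signs turns either matrix into an M-matrix.

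\section{Application to tree models}\label{sec:tree}

Let $G$ be an undirected tree with at least two vertices. Its model is that of the tame polytree obtained by directing all edges away from a root. A \emph{subtree} is a non-empty connected set of vertices. For a subtree $R$ with leaves $v_1,\dots,v_k$, $k\ge2$, put
\[
\cL_R=\sum_{D\subseteq\{v_3,\dots,v_k\}}(-1)^{|D|}J\bigl(v_1;v_2\,|\,D\cup(V\setminus R)\bigr).
\]
We call a family of valid expressions \emph{complete} if every valid expression agrees on the model with a finite non-negative combination of its members.

\begin{theorem}\label{thm:tree}
Suppose $G$ is a tree with $m\ge2$ leaves.
\begin{enumerate}
\item An expression $\sum\lambda_{acZ}J(a;c|Z)$ is valid iff, for every subtree $R$, the coefficients with $a,c\in R$ and $Z\cap R=\emptyset$ have a non-negative sum.
\item The $\cL_R$ form a complete family, and none of them can be omitted. Each has at most $2^{m-2}$ terms.
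\item Every complete family has a member with at least $2^{m-2}$ terms.
\end{enumerate}
\end{theorem}

The inequalities $\cL_R\ge0$ hold for all inverse M-matrices and so fall under \cite{FHJ}; we do not claim them as new. The purpose of the theorem is to locate the pairwise comparisons among all inequalities. For $k=2$, $\cL_R\ge0$ just says that $J\ge0$. For $k=3$ it is \cite[Theorem 2]{C}, applied conditionally on $V\setminus R$. Hence these two rules form a complete family exactly when the tree has at most three leaves.

\section{Necessity of the structural condition}\label{sec:nec}

The assumption in Theorem \ref{thm:tame} cannot be relaxed, even if condition (3) is replaced by some other finite list of polynomial tests.

\begin{theorem}\label{thm:wild}
If $G$ is a wild polytree, then $\cM(G)$ reaches $\Gamma$. Consequently, the following are equivalent for every polytree $G$.
\begin{enumerate}
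\item $G$ is tame.
\item $\cC(\cM(G))$ is finitely generated.
\item $\cC(\cM(G))$ is semialgebraic.
\item Every instance of \eqref{eq:ing} holds on $\cM(G)$.
\end{enumerate}
\end{theorem}

As an illustration take \eqref{eq:cross}. Inequality \eqref{eq:ing} with $B=\emptyset$ passes the path based test. However, at $\Gamma(1/2,1/2)$ its left side exceeds its right side by $\log(256/243)$.

Since regression coefficients may vanish, the bounds \eqref{eq:rate} and the failure of semialgebraicity extend to every DAG which contains a wild polytree as a subgraph.

\section{Discussion}

For linear information inequalities, path based rules in the style of \cite{C} can be completed on the tame polytrees, and no finite polynomial rule is complete on any other polytree. The negative statement concerns inequalities with variable coefficients. It does not exclude a complete rule for pairwise comparisons, of which each graph has only finitely many. Nor does it prevent a single inequality with rational coefficients from being decided by quantifier elimination.

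Theorem \ref{thm:lower} gives an obstruction for many graphs with cycles, but we have not classified such graphs. We do not know the answer for the chordless undirected four-cycle. The numerical constants in \eqref{eq:rate} have not been optimised.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent{\bf Notation:} A set function is \emph{modular} if it has the form $\gamma_0+\sum_{v\in S}\gamma_v$. We write $f\simeq g$ if $f-g$ is modular. In that case $\cL(f)=\cL(g)$ for every expression $\cL$.

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Rescale the variables and change their signs so that $a$, $c$, $y$ have unit variance, $p=\rho_{ay}\ge0$, $q=\rho_{cy}\ge0$, and $z=by+e$, where $b\ge0$ and $e$ has unit variance and is independent of $y$. Put
\begin{gather*}
\bar p=\sqrt{1-p^2},\qquad \bar q=\sqrt{1-q^2},\qquad w=\bar p\bar q,\\
r=\rho_{ac},\qquad s=\rho_{az|y},\qquad t=\rho_{cz|y},\qquad d=|s|+|t|.
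\end{gather*}
Then $r^2+s^2+t^2\le\cK$. Hence $d^2\le2\cK$ and $d|r|\le\cK$. We first note that
\begin{equation}\label{eq:angles}
p\le\bar q+|r|,\qquad q\le\bar p+|r|,\qquad 1-r^2\le\bar p^2+\bar q^2+2|r|w.
\end{equation}
To see this, write $p=\cos\theta$ and $q=\cos\varphi$ with $\theta,\varphi\in(0,\pi/2]$. If $\theta+\varphi\ge\pi/2$, then $p\le\bar q$, $q\le\bar p$ and $\bar p^2+\bar q^2\ge1$. Otherwise the triangle inequality for angles gives $r\ge\cos(\theta+\varphi)>0$. Then \eqref{eq:angles} follows from symmetry and the identities
\[
p=q\cos(\theta+\varphi)+\bar q\sin(\theta+\varphi),\qquad
\sin^2(\theta+\varphi)=\bar p^2+\bar q^2+2w\cos(\theta+\varphi).
\]
We now prove three bounds on $\cE$ and then combine them.

\smallskip\noindent\emph{Part 1.} The first bound is that of \cite[Example 2]{HJ}. By the chain rule, $J(z;y)-J(z;y|a)\le J(a;y)=-\log\bar p^2$, and similarly for $c$. So \eqref{eq:angles} gives $e^{-\cE}\ge\max(\bar p^2,\bar q^2)\ge(1-r^2)/4$. Therefore
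\begin{equation}\label{eq:b1}
\cE\le\log4+\cK .
\end{equation}

\smallskip\noindent\emph{Part 2.} Let $P=(b\bar p-sp)^2$ and $Q=(b\bar q-tq)^2$. We have $\operatorname{Var}(z|ay)=1-s^2$ and
\[
\operatorname{Var}(z|a)=1+b^2-(bp+s\bar p)^2=1-s^2+P .
\]
So $J(z;y|a)\ge\log(1+P)$, and similarly $J(z;y|c)\ge\log(1+Q)$. Since $J(z;y)=\log(1+b^2)$,
\begin{equation}\label{eq:PQ}
(1+b^2)(1-e^{-\cE})\le b^2-P-Q-PQ .
\end{equation}
By \eqref{eq:angles}, both $p\bar p$ and $q\bar q$ are at most $w+|r|$. Expanding $P$ and $Q$ and using \eqref{eq:angles} again, we get
\begin{align*}
b^2-P-Q&\le b^2r^2+2b^2|r|w+2bd|r|+2bdw\\
&\le 5(1+b^2)\cK+\tfrac14b^4w^2+2bdw .
\end{align*}
The second line uses $2b^2|r|w\le b^4w^2/4+4r^2$ and $2b\le1+b^2$. Next, $(b\bar p-sp)(b\bar q-tq)=b^2w-\xi$, where $|\xi|\le bd+|st|\le(b+1)d$. Hence
\[
PQ\ge\tfrac12b^4w^2-\xi^2\ge\tfrac12b^4w^2-4(1+b^2)\cK .
\]
Finally, with $u=b\sqrt w$,
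\[
2bdw-\tfrac14b^4w^2\le2du-\tfrac14u^4\le\tfrac34(2d)^{4/3}\le3\cK^{2/3}.
\]
Substitution in \eqref{eq:PQ} gives $1-e^{-\cE}\le9\cK+3\cK^{2/3}$. If $\cK\le10^{-3}$, the right side is at most $3.9\,\cK^{2/3}\le0.039$. Since $-\log(1-x)\le x/(1-x)$, it follows that
\begin{equation}\label{eq:b2}
\cE\le5\cK^{2/3}\qquad\text{whenever }\cK\le10^{-3}.
\end{equation}

\smallskip\noindent\emph{Part 3.} Three uses of the chain rule give
\[
J(z;y)-J(z;y|a)\le J(a;z)\le J(a;c)+J(a;z|c)\le J(a;c)+J(z;y|c)+J(a;z|cy).
\]
Together with the recursion formula for partial correlations, this shows that for $\cK\le10^{-3}$,
\begin{equation}\label{eq:b3}
\cE\le\cK+J(a;z|cy),\qquad
\rho^2_{az|cy}=\frac{(s-t\rho_{ac|y})^2}{(1-t^2)(1-\rho^2_{ac|y})}\le3\cK e^{\cN}.
\end{equation}

\smallskip\noindent\emph{Part 4.} We may assume $\cE>C\cK$. By \eqref{eq:b1}, $(C-1)\cK<\log4$, so $\cK<10^{-3}$. By \eqref{eq:b2}, $\cK>0$ and
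\[
\cE-C\cK\le\max_{x\ge0}\,(5x^2-Cx^3)=\frac{500}{27C^2}<\frac{19}{C^2}.
\]
By \eqref{eq:b3}, $J(a;z|cy)>(C-1)\cK$. Since $1-e^{-x}\ge x/2$ on $[0,\log4]$, we get
\[
(C-1)\cK/2\le\rho^2_{az|cy}\le3\cK e^{\cN}.
\]
Thus $e^{\cN}\ge(C-1)/6\ge\sqrt C$. So $2\cN/\log C\ge1$, and the result follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
The upper bound is Theorem \ref{thm:upper} applied to the conditional covariance matrix given $B$. By continuity, an inequality $\cE\le C\cK+\delta\cN$ which is valid on $\cM$ also holds at every $\Gamma(\alpha,\eta)$. We evaluate it there.

If $a+c$ has conditional variance $v$ given $Z\subseteq\{a,c\}$, then
\[
J(z;y|Z)=\log\frac{(1+\alpha v)(1+\eta v)}{1+(\alpha+\eta)v}.
\]
Put $\psi(u)=\log\{(1+u)^2/(1+2u)\}$. Taking $v=2$ and $v=1$ gives the first formula below, and a direct computation gives the other two:
\begin{equation}\label{eq:values}
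\cE=\psi(\alpha+\eta)-\psi(\eta)-\psi(\alpha),\qquad \cN=\psi(\eta),\qquad
\cK=2\log\frac{(1+2\alpha+2\eta)(1+\eta)}{(1+\alpha+\eta)(1+2\eta)}.
\end{equation}
In the last fraction the numerator exceeds the denominator by $\alpha$, so $\cK\le\alpha/\eta^2$. Also $\psi(\alpha)\le\alpha^2$, and for $u\ge1$,
\[
\psi'(u)=\frac{2u}{(1+u)(1+2u)}\ge\frac1{3u}.
\]
Hence $\cE\ge\alpha/(6\eta)-\alpha^2$ when $\alpha\le1\le\eta$. Choose $\eta=12C$ and $\alpha=1/(24\eta)$. Then
\[
\cE-C\cK\ge\frac{\alpha}{12\eta}-\alpha^2=\frac1{(288\,C)^2},\qquad
0<\cN\le\log(1+\eta)\le2\log C .
\]
Since $2\cdot288^2<2\cdot10^5$, the lower bound follows.

Suppose $\cC(\cM)$ were semialgebraic. The coefficients of $C\cK+\delta\cN-\cE$ are affine in $(C,\delta)$. So the set of valid pairs would be semialgebraic, and by the Tarski--Seidenberg theorem so would the function $\delta(C)$. A positive semialgebraic function on a half-line has a Puiseux expansion at infinity, and hence is asymptotic to $\kappa C^{q}$ with $\kappa>0$ and $q$ rational \cite[Chapters 2 and 3]{BPR}. No such function satisfies \eqref{eq:rate}.
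\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:full}]
The set of all positive definite matrices reaches $\Gamma$. By \eqref{eq:J}, its cone $\cC(\cM)$ is the preimage of the stated cone under a linear map. Such preimages of semialgebraic sets are semialgebraic, so the result follows from Theorem \ref{thm:lower}.
\end{proof}

To prove Theorem \ref{thm:tame} we need the classical random walk expansion of a log-determinant \cite{BFS,LJ}, in the following form. Let $H$ be a tree with edge weights $\tau_e\in(0,\infty)$ and weighted Laplacian $L$. For non-zero $x\in[0,\infty]^H$, let $D_H(x)$ be the determinant of $L+\operatorname{diag}(x)$ after deleting the rows and columns with $x_i=\infty$. This matrix is positive definite. The empty determinant is $1$, and we set $\infty\cdot0=0$.

\begin{lem}\label{lem:loop}
There is a positive measure $\mu$ on the vectors $\ell\in[0,\infty)^H$ with non-empty connected support which has the following property. Let $x^1,\dots,x^N\in[0,\infty]^H$ be non-zero, and let $\lambda_1,\dots,\lambda_N$ be real numbers with $\sum_{j:\,x^j_i<\infty}\lambda_j=0$ for every vertex $i$. Then
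\[
\sum_j\lambda_j\log D_H(x^j)=-\int\sum_j\lambda_je^{-\langle x^j,\ell\rangle}\,\mu(d\ell).
\]
\end{lem}

\begin{proof}
Let $d_i$ be the weighted degree of $i$. Write the matrix defining $D_H(x)$ as $\Delta-A$, with $\Delta=\operatorname{diag}(d_i+x_i)$. Since $H$ is bipartite, a change of signs shows that $\Delta+A$ is also positive definite. So $\Delta^{-1}A$ has spectral radius less than one. Expanding $\operatorname{tr}\log(I-\Delta^{-1}A)$ gives
\[
\log D_H(x)=\sum_{i:\,x_i<\infty}\log(d_i+x_i)-\sum_{k\ge2}\frac1k\sum_{(i_1,\dots,i_k)}\ \prod_{l=1}^k\frac{\tau_{i_li_{l+1}}}{d_{i_l}+x_{i_l}} .
\]
The inner sum is over the closed walks in $H$, with $i_{k+1}=i_1$. Walks through a vertex with $x_i=\infty$ contribute zero.

Write $1/(d_{i_l}+x_{i_l})=\int_0^\infty e^{-(d_{i_l}+x_{i_l})s_l}\,ds_l$ and put $\ell_i=\sum_{l:\,i_l=i}s_l$. The sum over walks becomes the integral of $e^{-\langle x,\ell\rangle}$ against a positive measure which does not depend on $x$. The support of $\ell$ is the range of the walk, so it is connected. For the remaining sum, the assumption on the $\lambda_j$ and Frullani's integral give
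\[
\sum_{j:\,x^j_i<\infty}\lambda_j\log(d_i+x^j_i)=-\int_0^\infty\sum_j\lambda_je^{-x^j_is}\,e^{-d_is}\,\frac{ds}s .
\]
Adding the measure $e^{-d_is}\,ds/s$ on the $i$th coordinate axis, for each $i$, completes the construction of $\mu$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:tame}]
Since the skeleton is a tree, rescaling the variables turns any non-zero regression coefficients into any other non-zero ones. For generic coefficients on a DAG, the linear map $\epsilon_A\mapsto X_S$, with the other errors set to zero, has rank $r_A(S)$ \cite{L}. On a polytree this therefore holds for all non-zero coefficients.

Clearly (1) implies (2). Now fix non-zero coefficients, and take $\omega_v=1+t$ on $A$ and $\omega_v=1$ elsewhere. Then $\det\Sigma_{SS}$ is a polynomial in $t$ of degree $r_A(S)$. So $\cL(\Sigma)=\cL(r_A)\log t+O(1)$ as $t\to\infty$, and (2) implies (3). This is the argument of \cite[Theorem 1]{HJ}.

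Assume (3). By continuity it is enough to prove $\cL(\Sigma)\ge0$ when all coefficients are non-zero. There are two cases.

\smallskip\noindent\emph{Case I: no vertex is merging.} Let $Y$ be the set of vertices with two parents. They are sinks, and every other vertex has at most one parent.

\noindent\emph{Case II: no vertex is branching.} Let $Y$ be the set of vertices with two children. They are sources, and every other vertex has at most one child.

\smallskip
In both cases each $y\in Y$ has exactly two neighbours, neither of them in $Y$. Rescale so that the two edges at each $y$ have coefficients $+1$ and $-1$, and all other edges have coefficient $1$. Call these other edges \emph{plain}. Replace each $y$ and its two edges by one edge, also named $y$. This gives a tree $T$ on $V\setminus Y$. We give $T$ edge weights $\tau_e$ and vertex loads $\kappa_v$. Each $S\subseteq V$ \emph{cuts} some edges and \emph{grounds} some vertices, as follows.
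\begin{center}
\begin{tabular}{l|l|l}
 & Case I & Case II\\ \hline
weight of a plain edge $u\to v$ & $1/\omega_v$ & $\infty$\\
weight of the edge $y$ & $1/\omega_y$ & $\omega_y$\\
load $\kappa_v$ & $1/\omega_v$ at sources of $G$, else $0$ & $\omega_v$\\
cut edges & $Y\setminus S$ & $Y\cap S$, and plain $u\to v$ with $u\in S$\\
grounded vertices & $S\setminus Y$ & sinks of $G$ not in $S$
\end{tabular}
\end{center}
The indicator that a given edge is cut, or that a given vertex is grounded, is a modular function of $S$.

Contract the edges of infinite weight to get a tree $H$, whose vertices we call \emph{blocks}. In Case I the blocks are single vertices. In Case II each block contains exactly one sink. So in both cases each block has exactly one vertex which can be grounded.

A \emph{piece} is a component of $T$ after the edges cut by $S$ are removed. The number of pieces is one more than the number of cut edges, so it is modular. For a piece $P$, let $H_P$ be the subtree of $H$ formed by the blocks which meet $P$. For a block $i$ put
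\[
x^P_i=\infty\ \text{ if $P\cap i$ contains a grounded vertex},\qquad
x^P_i=\sum_{v\in P\cap i}\kappa_v\ \text{ otherwise}.
\]
Then $x^P\ne0$. In Case I this is because every piece contains a source, and in Case II because all loads are positive.

\smallskip\noindent\emph{Part 1. We show that $h(S)\simeq\sum_P\log D_{H_P}(x^P)$,} where $x^P$ is restricted to $H_P$.

In Case I the set $(V\setminus Y)\cup S$ contains the parents of all its members. Its covariance determinant is therefore the product of their error variances, whose logarithm is modular. By \eqref{eq:sem}, the conditional precision matrix of $X_{V\setminus(Y\cup S)}$ given $X_S$ is the Laplacian of the uncut edges plus $\operatorname{diag}(\kappa)$, with the grounded rows and columns deleted. Its determinant is $\prod_PD_{H_P}(x^P)$. The product of these two determinants is $\det\Sigma_{SS}$.

In Case II each non-empty set $P\cap i$ has a unique last vertex, to which all its other vertices have directed paths. The other vertices are not in $S$, and the last one is either in $S$ or grounded. Hence those sets $P\cap i$ which have no grounded vertex correspond bijectively to the vertices $s\in S\setminus Y$. Call them $Q_s$. Add up the equations \eqref{eq:sem} over $v\in Q_s$. The result says that $X_s$, minus a linear combination of its proper ancestors in $S$, equals
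\[
\xi_s=\sum_{v\in Q_s}\epsilon_v+\sum_y\pm\epsilon_y .
\]
Here $y$ runs over the uncut edges in $Y$ with an end in $Q_s$, and the signs at the two ends of $y$ are opposite. The passage from $X_S$ to $(X_{S\cap Y},\xi)$ is unit triangular, and $\xi$ is independent of $X_{S\cap Y}$. The covariance matrix of $\xi$ is block diagonal, and its blocks are the matrices defining $D_{H_P}(x^P)$. Thus
\[
\det\Sigma_{SS}=\prod_{y\in S\cap Y}\omega_y\,\prod_PD_{H_P}(x^P).
\]

\smallskip\noindent\emph{Part 2. We pass to the fixed tree $H$.}
Attaching a leaf with $x_i=0$ by an edge of weight $\tau$ multiplies the determinant by $\tau$, as a Schur complement shows. Since $x^P$ vanishes outside $H_P$,
\[
D_H(x^P)=D_{H_P}(x^P)\prod_{e\in H,\ e\notin H_P}\tau_e .
\]
Summed over $P$, the logarithms of the extra factors give
\[
(\text{number of pieces})\sum_{e\in H}\log\tau_e-\sum_{e\in H\text{ uncut}}\log\tau_e ,
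\]
which is modular. Hence $h(S)\simeq\sum_P\log D_H(x^P)$.

Write $\cL(f)=\sum_S\lambda_Sf(S)$. For a block $i$, the number of pieces with $x^P_i<\infty$ is the number of pieces minus the indicator that $i$ contains a grounded vertex. This is modular, so $\cL$ annihilates it. Lemma \ref{lem:loop} therefore applies to the vectors $x^P$, indexed by the pairs $(S,P)$ and weighted by $\lambda_S$. It gives
\begin{equation}\label{eq:mix}
\cL(\Sigma)=\int\cL(-F_\ell)\,\mu(d\ell),\qquad F_\ell(S)=\sum_Pe^{-\langle x^P,\ell\rangle}.
\end{equation}

\smallskip\noindent\emph{Part 3. We write $F_\ell$ as an average of counts.}
Fix $\ell$ and let $R$ be the union of the blocks in its support. This is a subtree of $T$. Choose a random set $W\subseteq R$ by including each vertex $v$ of each block $i$ independently with probability $1-e^{-\kappa_v\ell_i}$. The law of $W$ does not depend on $S$. Moreover, $e^{-\langle x^P,\ell\rangle}$ is the probability that $P\cap R$ contains no grounded vertex and no vertex of $W$.

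The number of pieces disjoint from $R$ equals the number of cut edges which are not edges of $R$. This is modular. So $F_\ell\simeq\mathrm E\,\nu_{R,W}$, where $\nu_{R,W}(S)$ counts the components of $R$, after the cut edges are removed, which contain no grounded vertex and no vertex of $W$. Equivalently, $\nu_{R,W}(S)$ is the dimension of the space of real functions on $R$ which are
\begin{equation}\label{eq:space}
\text{constant along uncut edges, and zero on $W$ and at grounded vertices.}
\end{equation}

\smallskip\noindent\emph{Part 4. We find $A$ with $-\nu_{R,W}\simeq r_A$.}
Let $Y_R$ be the set of edges in $Y$ with both ends in $R$, and put $\bar R=R\cup Y_R\subseteq V$.

In Case I, $W$ consists of sources with probability one. Let $V\setminus A$ consist of $W$, $Y_R$ and the heads of the plain edges of $R$. The solutions of \eqref{eq:sem} whose errors vanish outside $A$ form a space of dimension $|A|$. They are the vectors $X$ which vanish on $W$, are constant along the plain edges of $R$, and have $X_y$ equal to the signed difference across $y$ for each $y\in Y_R$. The coordinates outside $\bar R$ are free. By \eqref{eq:space}, the solutions with $X_S=0$ form a space of dimension $\nu_{R,W}(S)+|V\setminus(\bar R\cup S)|$. Therefore
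\[
r_A(S)=|A|-|V\setminus(\bar R\cup S)|-\nu_{R,W}(S).
\]

In Case II take $A=W\cup Y_R$. The set $\bar R$ contains $A$ and the children of all its members. So when the errors outside $A$ vanish, the variables outside $\bar R$ vanish too. Write the remaining equations as $MX_{\bar R}=\epsilon_{\bar R}$, with $M$ invertible. Every linear form in $X_{\bar R}$ can be written uniquely as $(M^T\phi)^TX_{\bar R}=\phi^T\epsilon_{\bar R}$. It vanishes on all these solutions iff $\phi_A=0$. It involves only $X_{S\cap\bar R}$ iff $(M^T\phi)_v=0$ for all $v\in\bar R\setminus S$. Now $(M^T\phi)_u=\phi_u-\phi_v$ for a plain edge $u\to v$, and $(M^T\phi)_v=\phi_v$ at a sink. For $y\in Y_R$ with $\phi_y=0$, $(M^T\phi)_y$ is the difference of $\phi$ across $y$, up to sign. So the linear relations among the components of $X_{S\cap\bar R}$ correspond exactly to the functions in \eqref{eq:space}, and
\[
r_A(S)=|S\cap\bar R|-\nu_{R,W}(S).
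\]

In both cases $\cL(-\nu_{R,W})=\cL(r_A)\ge0$. By Part 3 the integrand in \eqref{eq:mix} is non-negative, and (1) follows. Finally, (3) describes $\cC(\cM(G))$ by finitely many linear inequalities, so this cone is finitely generated.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:tree}]
For a subtree $R$, let $\chi_R(S)$ be $1$ if $S$ meets $R$ and $0$ otherwise. The value of $J(a;c|Z)$ at $\chi_R$ is $1$ if $a,c\in R$ and $Z\cap R=\emptyset$, and is $0$ otherwise.

\smallskip\noindent\emph{Part 1.} Direct the tree away from a root. For $v\in A$, let $R_v$ be the subtree of vertices whose nearest ancestor in $A$ is $v$, where a vertex counts as its own ancestor. Set all coefficients to $1$ and the errors outside $A$ to zero. Then the variables in $R_v$ equal $X_v$, the variables $X_v$, $v\in A$, are linearly independent, and the variables in no $R_v$ vanish. Hence $r_A=\sum_{v\in A}\chi_{R_v}$. If $A$ consists of $V\setminus R$ and the vertex of $R$ nearest the root, then $r_A\simeq\chi_R$. Now apply Theorem \ref{thm:tame}.

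\smallskip\noindent\emph{Part 2.} By inclusion and exclusion, $\cL_R(\chi_{R'})$ is $1$ if the subtree $R'$ lies in $R$ and contains all leaves of $R$, and is $0$ otherwise. The first case means that $R'=R$. So $\cL_R$ is valid. For any $\cL$, the expression $\cL-\sum_R\cL(\chi_R)\cL_R$ vanishes at every $\chi_{R'}$. By Part 1, applied with both signs, an expression vanishes at every $\chi_{R'}$ iff it vanishes on the model. Thus the $\cL_R$ form a complete family. Further, if $\cL_R$ agrees on the model with a sum of valid expressions, each summand vanishes at every $\chi_{R'}$ with $R'\ne R$. So every complete family has a member which agrees on the model with a positive multiple of $\cL_R$. The bound on the number of terms holds because a subtree has at most $m$ leaves.

\smallskip\noindent\emph{Part 3.} We may assume $m\ge3$. For $u\in\{0,1\}^m$, obtain the subtree $R(u)$ from $V$ by deleting the $i$th leaf whenever $u_i=1$. Then $\cL_V(\chi_{R(u)})=\prod_i(1-u_i)$, a multilinear polynomial with $2^m$ monomials. The value of a single $J(a;c|Z)$ at $\chi_{R(u)}$ is either identically zero, or a product of at most two factors $1-u_i$ and some other variables $u_j$. It has at most four monomials. So an expression which agrees on the model with a positive multiple of $\cL_V$ has at least $2^{m-2}$ terms.
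\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:wild}]
Let $w$ be merging and $u$ branching. If $u=w$, then \eqref{eq:cross} is a subgraph, and $\cM(G)$ reaches $\Gamma$ with $B=\emptyset$. Otherwise let $\pi$ be the path joining $w$ and $u$. The vertex $w$ has a parent $a$ off $\pi$, and at least one of the following holds.
\begin{enumerate}
\item[(i)] $w$ has a second parent off $\pi$. Call it $c$.
\item[(ii)] The neighbour of $w$ on $\pi$ is a parent, and $w$ has a child $d$ off $\pi$. Put $c=w$.
\end{enumerate}
Similarly, $u$ has a child $z$ off $\pi$, and at least one of the following holds.
\begin{enumerate}
\item[(i$'$)] $u$ has a second child $y$ off $\pi$.
\item[(ii$'$)] The neighbour of $u$ on $\pi$ is a child, and $u$ has a parent $y$ off $\pi$.
\end{enumerate}
Fix one alternative at each end. Let $G'$ consist of $\pi$ and the four selected edges, and give all other edges coefficient zero. We may then ignore the vertices outside $G'$. Let $B$ be the set of sinks of $G'$ other than $z$ and $y$. The conditional precision matrix given $X_B$ is the matrix of the quadratic form
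\begin{equation}\label{eq:form}
\sum_{v\in G'}\omega_v^{-1}\Bigl(x_v-\sum_{p\to v}\beta_{vp}x_p\Bigr)^2\qquad\text{with }x_B=0 .
\end{equation}

Take $\omega_a=1$ and $\omega_z=1/\alpha$. Take $\omega_c=1$ in (i) and $\omega_d=1$ in (ii). Take $\omega_y=1/\eta$ in (i$'$) and $\omega_u=1/\eta$ in (ii$'$). Give the edges into these four vertices coefficient $1$. Their terms in \eqref{eq:form} add up to
\[
Q_0=x_a^2+x_c^2+\alpha(x_z-x_u)^2+\eta(x_y-x_u)^2 .
\]
Give every other source of $G'$ variance $t$, and every remaining vertex variance $1/t$. Then \eqref{eq:form} equals $Q_0+tQ_1+Q_2/t$, where $Q_1$ and $Q_2$ are positive semidefinite. It remains to choose the coefficients which occur in $Q_1$.

Let $w'=w$ if the edge of $\pi$ at $w$ points away from $w$. Otherwise let $w'$ be the parent of $w$ on $\pi$. Every vertex $v\ne w$ which contributes to $Q_1$ lies on $\pi$, as do its parents in $G'$. If it has one parent, use coefficient $1$. If it has two, it belongs to $B$, and we use $+1$ and $-1$. These terms vanish iff all coordinates outside $B$ on the part of $\pi$ from $w'$ to $u$ are equal. For $w$ we can choose coefficients $\pm1$ so that its term vanishes iff $x_{w'}=x_a+x_c$. Indeed, in (i) either $w'=w$, or $w\in B$ has the three parents $a,c,w'$. In (ii), $w=c$ has the two parents $a,w'$.

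Thus $\ker Q_1$ is parametrised by $(x_a,x_c,x_z,x_y)$, and $x_u=x_a+x_c$ on it. There $Q_0$ is the quadratic form of $\Gamma(\alpha,\eta)^{-1}$, which is positive definite. Invert in blocks with respect to $\ker Q_1$ and its orthogonal complement. As $t\to\infty$, the inverse of $Q_0+tQ_1+Q_2/t$ converges to the inverse of $Q_0$ on $\ker Q_1$, extended by zero. Hence the conditional covariance matrix of $(a,c,z,y)$ given $B$ converges to $\Gamma(\alpha,\eta)$. So $\cM(G)$ reaches $\Gamma$.

If $G$ is tame, Theorem \ref{thm:tame} gives (2), (3) and, by Ingleton's inequality for ranks, (4). If $G$ is wild, (2) and (3) fail by Theorem \ref{thm:lower}. Also, at $\Gamma(1/2,1/2)$ we have $J(a;c)=0$, while \eqref{eq:values} gives $\cE=\psi(1)-2\psi(1/2)=\log(256/243)>0$. By continuity, (4) fails as well.
\end{proof}

\end{document}
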